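# Sharp Limits on Rescaled Kernel and Markov Chain Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov Chain Density Estimator of De Simone and Morandini subtracts a constant from a kernel density estimate and rescales the result. We determine how far this can reduce the asymptotic integrated square error, for the Gaussian kernel, densities in $H^2(\mathbb R^D)$, and deterministic bandwidths with $h\to0$ and $Nh^D\to\infty$. The supremum of the gain over the best kernel estimate is exactly
$$\left(\frac{j_2^2+j_1^2}{j_2^2-j_1^2}\right)^{2D/(D+4)},$$
where $j_1<j_2$ are the first positive zeros of the Bessel function $J_{D/2-1}$. This factor is about $1.09$ on the line and grows like $D^{4/3}$. The main step is a sharp inequality in every dimension: for nonnegative $f$, the constant $1$ in $\|\nabla f\|_2^2\le\|f\|_2\|\Delta f\|_2$ improves to $2j_1j_2/(j_1^2+j_2^2)$. If the error is measured only at the sample points, we show by example that the gain can be arbitrarily large.

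## 1 Introduction

Kernel Density Estimation (KDE) flattens the peaks of a density. The simplest remedy is to multiply the estimate by a constant slightly larger than one.

The Markov Chain Density Estimator (MCDE) of De Simone and Morandini [1] does this automatically. The stationary distribution of their chain is proportional to a KDE minus a constant, and normalization scales it back up. They observe that this lowers the bias in the bulk, and their large-sample simulations show gains over KDE in dimensions 3 to 6. Their asymptotic bound, however, is never better than that of KDE. It is therefore open how large the gain can be, even with a better choice of the constants.

We answer this question by solving an extremal problem. Rescaling removes the part of the bias $\frac{h^2}2\Delta f$ that is parallel to $f$. We must therefore find how close a nonnegative function can come to being an eigenfunction of the Laplacian.

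Without a sign condition it can come arbitrarily close: the constant $1$ in $\|\nabla f\|_2^2\le\|f\|_2\|\Delta f\|_2$ is sharp (see [2] for the line). Sharp inequalities of Landau–Kolmogorov type for functions of constant sign are known in one dimension, with $f''$ measured in the supremum norm [3]. Compactly supported extremals occur in two related problems, the sharp Nash inequality [4] and Terrell's maximal smoothing principle [5]. We know of no earlier determination of the constant found here. For $D=1$ it can be derived quickly from the identity $3\int f''f'^2/f=\int f'^4/f^2$, familiar from thin-film theory [6]. The substance of the result is the case $D\ge2$.

Our proof subtracts a divergence and uses the trace inequality for the Hessian, an idea going back to Obata [7] and Gidas and Spruck [8]. Here the vector field is built from the extremal function, and the main work is to show that the remainder is nonnegative. Our lower bound concerns constant factors only. Factors that vary with position can improve the rate for smoother densities [9].

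Section 2 states the results and Section 3 proves the inequality. Section 4 concludes. The error analysis is in Appendix A, and the required properties of the extremal function are proved in Appendix B.

## 2 Performance of Rescaled Estimators

### 2.1 The estimators

Let $x_1,\dots,x_N$ be independent draws from a density $f$ on $\mathbb R^D$. Let $K$ be the standard Gaussian kernel, and put $K_h=h^{-D}K(\cdot/h)$ and $R=\int K^2$. For a movement bias $b\in[0,1]$, define
$$\hat f_h=\frac1N\sum_iK_h(\cdot-x_i),\qquad q_h=\Big(\hat f_h-\frac{bK(0)}{Nh^D}\Big)_+ .$$
The stationary distribution of the chain in [1] is proportional to the values $q_h(x_i)$. Let $\ell_h$ interpolate these values linearly on the Delaunay triangulation and vanish outside the convex hull. The two versions of MCDE are
$$\hat f_1=q_h\Big/\!\int q_h,\qquad \hat f_2=\ell_h\Big/\!\int\ell_h .$$

A bandwidth sequence is *admissible* if it is deterministic, $h\to0$ and $Nh^D\to\infty$. It may depend on $f$. Limits are taken as $N\to\infty$ with $D$ and $f$ fixed, and $\|\cdot\|$ is the $L^2$ norm.

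### 2.2 Connection with an interpolation inequality

For $f\in H^2$, the integrated square error of KDE at the best admissible bandwidth is asymptotic in probability to $A(f)N^{-4/(D+4)}$, where
$$A(f)=\min_{t>0}\Big(\tfrac14t^4\|\Delta f\|^2+Rt^{-D}\Big).$$
Appendix A shows that the best rescaling divides this by
$$\mathcal G(f)=\Big(1-\frac{\|\nabla f\|^4}{\|f\|^2\|\Delta f\|^2}\Big)^{-D/(D+4)}.\tag{1}$$

To maximize (1), put $\nu=D/2-1$ and let $j_1<j_2$ be the first positive zeros of $J_\nu$. For $r=|x|\le1$, set
$$u=\frac{r^{-\nu}J_\nu(j_1r)}{j_1J_{\nu+1}(j_1)},\qquad v=-\frac{r^{-\nu}J_\nu(j_2r)}{j_2J_{\nu+1}(j_2)},\qquad \varphi=u+v,$$
and let $\varphi=0$ for $r>1$.

**Theorem 1.** *For every $D\ge1$ and every nonnegative $f\in H^2(\mathbb R^D)$,*
$$\|\nabla f\|^2\le\kappa_D\,\|f\|\,\|\Delta f\|,\qquad \kappa_D=\frac{2j_1j_2}{j_1^2+j_2^2}.\tag{2}$$
*The function $\varphi$ is nonnegative, belongs to $C^2(\mathbb R^D)$, and gives equality.*

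For example, $\kappa_1=3/5$ with $\varphi\propto\cos^3(\pi r/2)$, and $\kappa_3=4/5$ with $\varphi\propto\sin(\pi r)(1+\cos\pi r)/r$.

### 2.3 Integrated error

Put
$$\mathcal G_D=(1-\kappa_D^2)^{-D/(D+4)}=\left(\frac{j_2^2+j_1^2}{j_2^2-j_1^2}\right)^{2D/(D+4)}.$$

**Theorem 2.**

*(a) For every density $f\in H^2(\mathbb R^D)$, every $b\in[0,1]$ and every admissible $h$,*
$$N^{4/(D+4)}\inf_{C\in\mathbb R}\|Cq_h-f\|^2\ \ge\ \frac{A(f)}{\mathcal G_D}-o_{\mathbb P}(1).$$

*(b) The same bound holds with $\ell_h$ in place of $q_h$ if, in addition, $f$ is continuous and $Nh^D/\log N\to\infty$.*

*(c) For every $b\in(0,1]$ and $0<G<\mathcal G_D$, there are a smooth density $f\in H^2$ and an admissible $h$ such that $N^{4/(D+4)}\|\hat f_1-f\|^2$ converges in probability to a number smaller than $A(f)/G$.*

The lower bound allows $C$ to depend on both the sample and the true density. Part (c) shows that $\hat f_1$, with its own normalization, comes arbitrarily close to this bound.

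The densities in (c) have tails proportional to $|x|^{-2D}$. Heavy tails are necessary: if $f$ has a finite moment of order $D$, then $\hat f_1$ has no asymptotic gain (Appendix A.3).

| $D$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\kappa_D$ | 0.600 | 0.732 | 0.800 | 0.841 | 0.869 | 0.889 |
| $\mathcal G_D$ | 1.09 | 1.29 | 1.55 | 1.85 | 2.19 | 2.56 |

Let $a_1,a_2$ be the first zeros of the Airy function. The expansion $j_i=\nu+|a_i|(\nu/2)^{1/3}+O(\nu^{-1/3})$ [10, §10.21] gives
$$\mathcal G_D\sim\frac{D^{4/3}}{2^{2/3}(a_1-a_2)^2}\approx0.206\,D^{4/3}\qquad(D\to\infty).$$
A standard Gaussian has $\mathcal G(f)=(1+D/2)^{D/(D+4)}\sim D/2$, so it misses the maximal order of growth.

### 2.4 Error on the sample points

The simulations in [1] use the criterion $\mathrm{EMSE}(\hat f)=N^{-1}\sum_i(\hat f(x_i)-f(x_i))^2$. It gives little weight to regions where $f$ is nearly zero, and this changes the answer.

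**Theorem 3.** *For every $D\ge1$, $b\in(0,1]$ and $G<\infty$, there are a smooth density and an admissible bandwidth for $\hat f_1$ such that, for every admissible KDE bandwidth $h'$,*
$$\mathbb P\big(\mathrm{EMSE}(\hat f_{h'})>G\cdot\mathrm{EMSE}(\hat f_1)\big)\to1 .$$

## 3 Proof of the Inequality

### 3.1 The extremal function

Put $m=D-1$, $\lambda_i=j_i^2$, $c=(\lambda_1+\lambda_2)/2$ and $\epsilon=(\lambda_2-\lambda_1)/2$. We will prove that every nonnegative $f\in H^2$ satisfies
$$\int(\Delta f+\lambda_1f)(\Delta f+\lambda_2f)\ge0.\tag{3}$$
Applied to the dilations of $f$, this says that
$$\|\Delta f\|^2-(\lambda_1+\lambda_2)s\|\nabla f\|^2+\lambda_1\lambda_2s^2\|f\|^2\ge0\quad\text{for all }s>0,$$
which is equivalent to (2).

The functions $u,v$ are orthogonal Dirichlet eigenfunctions of the unit ball, with eigenvalues $\lambda_1,\lambda_2$. Their radial derivatives at $r=1$ are $-1$ and $1$. Thus $\varphi$, $\partial_r\varphi$ and $\Delta\varphi$ vanish at $r=1$, and $\varphi\in C^2$. For $f=\varphi$ the integral in (3) equals $-4\epsilon^2\int uv=0$. This gives equality in (2).

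We write radial functions in the variable $z=r^2/2\in[0,\frac12)$. **Primes denote $d/dz$, and $\rho=2z$**, so that $\Delta g=\rho g''+Dg'$. Define
$$\psi=\epsilon(u-v),\qquad y=\frac\psi\varphi,\qquad w=-\frac{\varphi'}\varphi,\qquad P=w+\rho w',\qquad V=y''-2w'y,$$
$$T=\frac1{\varphi^2}\int_z^{1/2}\varphi^2V,\qquad \Psi=\frac T{w^2},\qquad \Phi=\frac{y'+mT}w,\qquad\Lambda=\frac{(\rho T)'}{wP}.$$

**Lemma 4.** *On $[0,\frac12)$ the functions $\varphi,w,w'$ are positive, and $w\to\infty$ as $z\to\frac12$. Moreover,*
$$\rho w^2-P-mw=y-c,\tag{4}$$
$$\rho y''+(D-2\rho w)y'=\epsilon^2-y^2,\tag{5}$$
$$mT=\rho y''+y'-2Py,\tag{6}$$
$$\rho T'+(m-2\rho w)T=y'-2wy.\tag{7}$$
*If $D\ge2$, then also*
$$0<\Psi\le\tfrac23,\qquad 2\Psi\le\Lambda\le2.\tag{8}$$

The proof is in Appendix B.

### 3.2 The divergence identity

For the extremal function, $p=|\nabla\varphi|/\varphi$ equals $rw$. The map $z\mapsto p^2=\rho w^2$ has derivative $2wP>0$ and range $[0,\infty)$. We may therefore regard $\Phi,\Psi,\Lambda$ as smooth functions of $p^2\in[0,\infty)$. Since $dp/dr=P$, we have $p\,\partial_p=(\rho w/P)\,\partial_z$ and $\Lambda=2\Psi+p\Psi_p$.

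Now let $f$ be any smooth positive function. Put $p=|\nabla f|/f$ and consider the smooth vector field
$$\mathbf J=\Phi(p)\,f\nabla f+\Psi(p)\big(\Delta f\,\nabla f-\nabla^2f\,\nabla f\big).$$
At a given point, take an orthonormal basis whose first vector is $e=\nabla f/|\nabla f|$. Any unit vector $e$ will do if $\nabla f=0$. Write
$$\frac{\nabla^2f}f=\begin{pmatrix}\alpha&\beta^{\mathsf T}\\ \beta&M\end{pmatrix},\qquad \tau=\operatorname{tr}M,\qquad M^\circ=M-\frac\tau mI .$$
For $D=1$, all terms containing $\beta$, $M$ or $\tau$ are absent.

Where $p>0$ we have $\nabla p=(\alpha-p^2)e+\beta$. The field multiplying $\Psi$ equals $f^2p(\tau e-\beta)$, and its divergence is $(\Delta f)^2-|\nabla^2f|^2$. Hence
$$\frac{(\Delta f+\lambda_1f)(\Delta f+\lambda_2f)-\operatorname{div}\mathbf J}{f^2}=Q_p(\alpha,\tau)+\Lambda|\beta|^2+\Psi|M^\circ|^2,\tag{9}$$
where
$$\begin{aligned}Q_p(\alpha,\tau)={}&(\alpha+\tau+c)^2-\epsilon^2-\Phi\,(p^2+\alpha+\tau)\\&-p(\Phi_p+\tau\Psi_p)(\alpha-p^2)-\Psi\Big(2\alpha\tau+\frac{m-1}m\tau^2\Big).\end{aligned}$$
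The identity also holds at $p=0$, where the terms containing derivatives of $\Phi$ and $\Psi$ vanish.

We claim that $Q_p\ge0$. Take the radius at which $rw=p$. There the extremal function has $\alpha_0=p^2-P$ and $\tau_0=-mw$, and (4) gives $\alpha_0+\tau_0+c=y$.

*The value of $Q_p$ at $(\alpha_0,\tau_0)$ is zero.* For $f=\varphi$ we have $\beta=0$, $M^\circ=0$ and $\mathbf J=-\varphi^2\nabla y$. By (5),
$$\operatorname{div}\mathbf J=\varphi^2(y^2-\epsilon^2)=(\Delta\varphi+\lambda_1\varphi)(\Delta\varphi+\lambda_2\varphi),$$
so the left side of (9) vanishes.

*Its gradient there is zero.* Since $p\Phi=r(y'+mT)$, equation (6) gives
$$P\,\partial_\alpha Q_p=2Py-(y'+\rho y''+mT+m\rho T')+m(2T+\rho T')=0 .$$
Equation (7) gives
$$\begin{aligned}w\,\partial_\tau Q_p&=2wy-y'-mT+\rho w^2\Psi'-2w\Psi(\rho w^2-P)+2(m-1)T\\&=2wy-y'+\rho T'+(m-2\rho w)T=0 .\end{aligned}$$

*Its quadratic part is positive definite.* For $D=1$ this part is $\alpha^2$. For $D\ge2$ it is
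$$\alpha^2+(2-\Lambda)\alpha\tau+\Big(1-\frac{m-1}m\Psi\Big)\tau^2,$$
and (8) gives $(1-\Lambda/2)^2\le(1-\Psi)^2<1-\frac{m-1}m\Psi$.

This proves the claim, so the right side of (9) is nonnegative.

Take $0\le f_0\in C_c^\infty$ and $f=f_0+\delta$ with $\delta>0$. Then $\mathbf J$ has compact support. Multiply (9) by $f^2$, integrate over a ball containing the support of $f_0$, and let $\delta\to0$. This proves (3) for $f_0$. Cutting off and mollifying extends it to every nonnegative $f\in H^2$, which proves Theorem 1. ∎

## 4 Conclusions and outlook

In the setting of Theorem 2, rescaling can reduce the asymptotic integrated error of KDE by the factor $\mathcal G_D$ and no more. The bound comes entirely from the nonnegativity of the density. On the sample points there is no such bound, so gains measured by EMSE need not carry over to integrated error.

We have not treated data-driven bandwidths. We also do not know whether $\hat f_2$, with its own normalization, can approach $\mathcal G_D$.

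## A Error analysis

Put $k=Nh^D$, $s=h^2+k^{-1/2}$ and $\theta=bK(0)/k$. Write $f_h=K_h*f$, $\xi_i=K_h(\cdot-x_i)-f_h$ and $Z=N^{-1}\sum_i\xi_i$.

### A.1 KDE extension: Theorem 2(a)

We use four estimates. The first three are standard.

1. Plancherel's theorem and dominated convergence give $\|f_h-f-\frac{h^2}2\Delta f\|=o(h^2)$.

2. We have $k\|Z\|^2\to R$ in probability. Indeed, $\|\xi_i\|=R^{1/2}h^{-D/2}+O(1)$. The off-diagonal part of $\|Z\|^2$ has mean zero and variance at most
$$2N^{-2}\,\mathbb E\big[(K_h*K_h)(x_1-x_2)^2\big]\le2N^{-2}\|f\|^2Rh^{-D}=o(k^{-2}).$$

3. For fixed $g\in L^2$, $\langle Z,g\rangle=o_{\mathbb P}(k^{-1/2})$. For bounded $g$ the variance is $O(1/N)$, and estimate 2 extends the conclusion by density.

4. By concavity, and since $f_h\to f$ in $L^1$,
$$\mathbb E\|\hat f_h-q_h\|^2\le\theta\int\min(f_h,\theta)=o(1/k).$$

Consequently, uniformly in $C$,
$$\Big\|(Cq_h-f)-\Big((C-1)f+\frac{h^2}2\Delta f+Z\Big)\Big\|\le o_{\mathbb P}(1)\,(|C-1|+s).\tag{10}$$
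Define
$$\mathcal M(C)=\Big\|(C-1)f+\frac{h^2}2\Delta f\Big\|^2+\frac Rk.$$
Since $f$ and $\Delta f$ are linearly independent, $\mathcal M(C)$ is at least a positive constant times $(|C-1|+s)^2$. Estimates 2 and 3 now give, uniformly in $C$,
$$\|Cq_h-f\|^2=(1+o_{\mathbb P}(1))\,\mathcal M(C).\tag{11}$$
The case $b=0$, $C=1$ is KDE.

The minimum of $\mathcal M$ is attained at $C=1+\gamma h^2$, with $\gamma=\|\nabla f\|^2/(2\|f\|^2)$. Its value is
$$\frac{h^4}4\Big(\|\Delta f\|^2-\frac{\|\nabla f\|^4}{\|f\|^2}\Big)+\frac R{Nh^D}.$$
Minimizing over $h$ gives $N^{-4/(D+4)}A(f)/\mathcal G(f)$. Theorem 1 gives $\mathcal G(f)\le\mathcal G_D$. ∎

### A.2 Linear interpolation: Theorem 2(b)

Fix a compact set $\Omega\subset\{f>0\}$. Let $\delta$ be a large multiple of $(\log N/N)^{1/D}$, so that $\delta=o(h)$. By a union bound over a grid, with probability tending to one, every open ball of radius $\delta$ whose closure meets $\Omega$ contains a sample point.

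On this event $\Omega$ lies in the convex hull. Every Delaunay simplex meeting $\Omega$ has circumradius less than $\delta$, because its circumscribed ball is empty. Taylor's formula gives
$$|\ell_h(x)+\theta-\hat f_h(x)|\le2\delta^2\sup_{B(x,h)}|\nabla^2\hat f_h|\qquad(x\in\Omega).$$
By Sobolev's embedding on balls of radius $h$,
$$\mathbb E\int\sup_{B(x,h)}|\nabla^2\hat f_h|^2dx\le\text{const}\cdot\sum_{j=0}^Dh^{2j}\,\mathbb E\|\nabla^{2+j}\hat f_h\|^2=O(1+h^{-4}k^{-1}).$$
Hence $\|(\ell_h-\hat f_h)1_\Omega\|=o_{\mathbb P}(s)$. This remains true for compact sets $\Omega_N$ increasing slowly enough to $\{f>0\}$.

Outside $\Omega_N$, the $L^2$ norms of $f$ and $\Delta f$ tend to zero, since $\Delta f=0$ almost everywhere on $\{f=0\}$. Also
$$k\,\mathbb E\|Z1_{\Omega_N^c}\|^2\le\int_{\Omega_N^c}(h^DK_h^2)*f\to0 .$$
Thus (10), and hence (11), holds with $(C\ell_h-f)1_{\Omega_N}$ in place of $Cq_h-f$. The lower bound follows as before. ∎

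### A.3 The normalization constant: Theorem 2(c)

The constant in $\hat f_1=C_1q_h$ satisfies $1-1/C_1=\int\min(\hat f_h,\theta)$. We show that its leading term can be prescribed by changing only the far tail of $f$.

Let $f_0\in C_c^\infty$ be a density, and fix $t,\gamma>0$. Take $h=tN^{-1/(D+4)}$. Let $0\le\chi\le1$ be smooth, zero on $|x|\le1$ and one on $|x|\ge2$. For $\sigma>0$ and large $L$, put
$$f=(1-\delta_L)f_0+\sigma^2|x|^{-2D}\chi(x/L),\tag{12}$$
where $\delta_L$ is the mass of the second term. For fixed $\sigma$, $f\to f_0$ in $H^2$, $L^1$ and $C^2$ as $L\to\infty$.

Define $\mu(a)=\mathbb E\min(\sum_\zeta K(\zeta),bK(0))$, where $\zeta$ runs over a Poisson process of intensity $a>0$. Since $0<\mu(a)\le\min(a,K(0))$, the integral $I=\int\mu(|x|^{-2D})dx$ is positive and finite.

Fix $L$ and put $x=k^{1/(2D)}x'$ with $x'\ne0$. The points $(x_i-x)/h$ have intensity $kf(x+h\zeta)$ at $\zeta$. This tends to $\sigma^2|x'|^{-2D}$ and is at most a constant times $|x'|^{-2D}(1+|\zeta|)^{2D}$. Taking Laplace transforms shows that $k\hat f_h(x)$ converges in law to the corresponding Poisson sum. Dominated convergence, with a multiple of $\min(1,|x'|^{-2D})$ as majorant, gives
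$$\sqrt k\;\mathbb E\int\min(\hat f_h,\theta)\longrightarrow\int\mu(\sigma^2|x'|^{-2D})\,dx'=\sigma I .$$

Replacing one observation changes $\int\min(\hat f_h,\theta)$ by at most $2/N$. By the Efron–Stein inequality, its variance is $O(1/N)=o(1/k)$. We have $k^{-1/2}=t^{-(D+4)/2}h^2$, so the choice $\sigma=\gamma t^{(D+4)/2}/I$ yields
$$C_1=1+(\gamma+o_{\mathbb P}(1))h^2\tag{13}$$
for every large fixed $L$.

Now choose $f_0$ so close to $\varphi/\int\varphi$ in $H^2$ that $\mathcal G(f_0)>G$. Let $t,\gamma$ be the optimal values for $f_0$ from A.1. By (11) and (13), $N^{4/(D+4)}\|\hat f_1-f\|^2$ has a limit in probability. As $L\to\infty$, this limit tends to $A(f_0)/\mathcal G(f_0)$, while $A(f)\to A(f_0)$. A large $L$ proves (c). ∎

If instead $f$ has a finite moment of order $D$, splitting the integral at radius $L$ gives $\int\min(f_h,\theta)\le O(L^D/k)+o(L^{-D})$. Taking $L^D$ to be an arbitrarily small multiple of $\sqrt k$ shows that $C_1-1=o_{\mathbb P}(k^{-1/2})$. By (11), there is then no asymptotic gain.

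### A.4 Sample points: Theorem 3

Let $f$ have the form (12). Put $a_{ij}=\xi_j(x_i)$ for $i\neq j$, and $Z_i=N^{-1}\sum_{j\ne i}a_{ij}$. Uniformly in $i$,
$$q_h(x_i)=f(x_i)+\tfrac12h^2\Delta f(x_i)+Z_i+o(s).$$
We have $\mathbb E(a_{ij}\mid x_i)=0$, $|a_{ij}|=O(h^{-D})$ and $h^D\mathbb Ea_{ij}^2\to R\|f\|^2$. The conditional mean of $|a_{ij}|$ given either point is bounded. Hence, for bounded $g$, the average $N^{-1}\sum_ig(x_i)Z_i$ has mean zero and variance $O(1/N)$.

Next, $kN^{-1}\sum_iZ_i^2=kN^{-3}\sum a_{ij}a_{il}$ has mean tending to $R\|f\|^2$. Only overlapping index triples contribute to its variance. Suppose two such triples involve $n$ distinct indices.

- If $n=5$, the covariance is zero, because some second index occurs only once.
- If $n\le4$, integration along a spanning tree bounds the covariance by $O(h^{-D(5-n)})$. These terms contribute $O(k^{n-3}/N)=o(1)$ in total.

Together with the law of large numbers, this gives, uniformly in $C$,
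$$\mathrm{EMSE}(Cq_h)=\int f\Big((C-1)f+\frac{h^2}2\Delta f\Big)^2+\frac{R\|f\|^2}k+o_{\mathbb P}(1)(|C-1|+s)^2.\tag{14}$$

Let $\zeta$ be a smooth nondecreasing function, zero on $(-\infty,-2]$ and one on $[-1,\infty)$. Put $g_n(a)=\int_0^a\zeta(n^{-1}\log t)\,dt$ and $f_n=g_n(u)$, extended by zero outside the ball. Then $f_n\in C_c^\infty$, $0\le f_n\le u$ on the ball, $f_n\to u$ there, and
$$\Delta f_n=-\lambda_1u\,g_n'(u)+g_n''(u)|\nabla u|^2 .$$
Since $u$ has a simple zero at $r=1$,
$$\int f_n\,g_n''(u)^2|\nabla u|^4\le\text{const}\cdot\int_{e^{-2n}}^{e^{-n}}\frac{dt}{n^2t}\to0 .$$
It follows that
$$\frac{\int f_n(\Delta f_n)^2}{\int f_n(\Delta f_n+\lambda_1f_n)^2}\to\infty .$$

Take $f_0=f_n/\int f_n$ and $\gamma=\lambda_1/2$. After minimizing over $h$, the leading terms in (14) for $C=1$ and $C=1+\gamma h^2$ differ by this ratio raised to the power $D/(D+4)$. Choose $n$ so that this factor exceeds $G$, and let $t$ be the optimal bandwidth constant for $C=1+\gamma h^2$. Applying (12) and (13) with large $L$ completes the proof. ∎

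## B Properties of the extremal function

We prove Lemma 4. For a radial function $g$, write $g_n=(-d/dz)^ng$. Define
$$L_ng=\rho g''+(D+2n-2\rho w)g',\qquad\text{so that}\qquad (L_ng)'=L_{n+1}g'-2(w+P)g' .$$

### B.1 Signs of the derivatives

The functions $u_n$ and $v_n$ are positive multiples of $r^{-\nu-n}J_{\nu+n}(j_1r)$ and $r^{-\nu-n}J_{\nu+n}(j_2r)$. For $\mu>-1$, the positive zeros of $J_\mu$ and $J_{\mu+1}$ interlace, starting with a zero of $J_\mu$ [11, §15.22]. So on $[0,\frac12)$ we have $u_n>0$, while $v_n$ starts positive and changes sign at most once.

Differentiating the eigenvalue equation gives $\rho u_{n+2}=(D+2n)u_{n+1}-\lambda_1u_n$, and likewise for $v$ with $\lambda_2$. At $z=\frac12$,
$$(u_0,\dots,u_3)=(0,1,D,D(D+2)-\lambda_1),\qquad(v_0,\dots,v_3)=-(0,1,D,D(D+2)-\lambda_2).$$
Thus, with $t=\frac12-z$, we have $\varphi\sim\epsilon t^3/3$, and $w-3/t$ is analytic at $t=0$.

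The Wronskians $W_n=u_nv_{n+1}-u_{n+1}v_n$ satisfy
$$(\rho^{D/2+n}W_n)'=2\epsilon\rho^{D/2+n-1}u_nv_n .$$
For $n=0,1,2,3$, their values at $z=\frac12$ are $0$, $0$, $2\epsilon D$ and $2\epsilon D^2(D+2)$. So $\rho^{D/2+n}W_n$ starts at zero, increases, possibly decreases, and ends at a nonnegative value. Also $(D+2n)W_n=2\epsilon u_nv_n>0$ at $z=0$. Hence $W_n>0$ on $[0,\frac12)$ for $n\le3$.

Put $\eta_n=v_n/u_n$. Then $\eta_n'=-W_n/u_n^2$, $\eta_{n+1}-\eta_n=W_n/(u_nu_{n+1})$, and $\eta_0\to-1$ at $z=\frac12$. Therefore
$$-1<\eta_0<\eta_1<\dots<\eta_4,\qquad\text{and so}\qquad\varphi_0,\dots,\varphi_4>0 .$$
In particular $w>0$. The function $\varphi^2y'=2\epsilon W_0$ has derivative $-2\epsilon uu_2(\eta_2-\eta_0)$, which gives
$$y'>0,\qquad y''-2wy'<0.\tag{15}$$

The function $2\varphi_1\varphi_3-\varphi_2^2$ has derivative $-2\varphi_1\varphi_4$ and vanishes at $z=\frac12$, so it is nonnegative. The function $3\varphi-2\varphi_1^2/\varphi_2$ has derivative $-\varphi_1(2\varphi_1\varphi_3-\varphi_2^2)/\varphi_2^2$ and tends to zero at $z=\frac12$, so it too is nonnegative. Since $w'=w^2-\varphi_2/\varphi$, we obtain
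$$3w'\le w^2.\tag{16}$$

### B.2 The identities and the sign of $T$

Equations (4) and (5) follow from $\Delta\varphi=\psi-c\varphi$ and $\Delta\psi=\epsilon^2\varphi-c\psi$. The definition of $V$ gives
$$\varphi^2V=\varphi\psi''+\psi\varphi''-2\varphi'\psi'=2\epsilon\big[(v_1^2-vv_2)-(u_1^2-uu_2)\big].$$
The recurrence in B.1 then yields
$$(\rho^{D/2+1}\varphi^2V)'=4\epsilon\rho^{D/2}(v_1^2-u_1^2).\tag{17}$$
The function differentiated here vanishes at both endpoints. The right side has the sign of $\eta_1-1$, which is strictly decreasing, so it must be first positive and then negative. Thus $V>0$ on $(0,\frac12)$. Also $\eta_1(0)>1$, so (17) gives $V(0)>0$. Hence $T>0$.

Near $z=\frac12$ we have $\varphi_1\sim\epsilon t^2$ and $v_1^2-u_1^2\sim-2\epsilon t^2$. Integrating twice gives $\varphi^2V\sim\frac83\epsilon^2t^3$ and $\varphi^2T\sim\frac23\epsilon^2t^4$. So $\Psi=\varphi^2T/\varphi_1^2$ is analytic there, and
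$$\Psi(\tfrac12)=\tfrac23.\tag{18}$$

By (17), the function $\rho\varphi^2V+(\varphi\psi)'$ has derivative $-m\varphi^2V$, and it vanishes at $z=\frac12$. Together with the definition of $T$, this gives
$$mT=\rho V+y'-2wy,\qquad T'=2wT-V.\tag{19}$$
These imply (6) and (7). Differentiating (4), (5) and (7), we also get
$$L_1w=2w^2-y',\qquad\text{equivalently}\qquad P'=2wP-mw'-y',\tag{20}$$
$$L_1y'=2(w+P-y)y',\tag{21}$$
$$L_1T=(2P+4w)T-2wy'.\tag{22}$$

### B.3 The inequality $w'>0$

Differentiating (20) gives $L_2w'=2(3w+P-y)w'-V$. By (21), the ratio $g=w'/y'$ satisfies
$$y'L_2g+2\rho y''g'+2(y''-2wy')g=-V<0 .$$
Near $z=\frac12$ we have $g>0$. If $g\le0$ somewhere, it therefore has a nonpositive minimum on $[0,\frac12)$. At an interior minimum, $g'=0$ and $g''\ge0$. At a minimum at zero, $\rho=0$ and $g'\ge0$. In either case (15) makes the left side nonnegative, a contradiction.

This proves the lemma for $D=1$. From now on $m\ge1$.

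### B.4 The inequality $T\ge2w'$

Put $X=T-2w'$ and $Y=y+2w$, so that $Y'>0$. By (7), (19) and (20),
$$\Gamma:=\rho X'+(m-2\rho w)X=3Y'-2wY,\qquad Y''=2wX-X'+2w'Y .$$
The function $\rho^{m/2}\varphi^2X$ vanishes at both endpoints and has derivative $\rho^{m/2-1}\varphi^2\Gamma$. At a negative minimum we would have $X<0$, $\Gamma=0$ and $\Gamma'\ge0$.

But $\Gamma=0$ gives $2wX-X'=mX/\rho$ and $Y=3Y'/(2w)$. By (16),
$$\Gamma'=3(2wX-X')+4w'Y-2wY'=\frac{3mX}\rho-\frac{2Y'}w(w^2-3w')<0 .$$
Hence $X\ge0$.

### B.5 The inequality $\Psi'\ge0$

Introduce the analogues of $w,y,P$ for the differentiated functions:
$$\tilde w=\frac{\varphi_2}{\varphi_1}=w-\frac{w'}w,\qquad \tilde y=\frac{\psi'}{\varphi'}=y-\frac{y'}w,\qquad\tilde P=\tilde w+\rho\tilde w' .$$
Since $\tilde y=\epsilon(1-\eta_1)/(1+\eta_1)$, we have $\tilde y'>0$. Put also $\tilde V=V/w^2$, $E=\tilde V+\rho\tilde V'$ and $S=\Psi'$.

The derivative of $\Delta\varphi=\psi-c\varphi$, equation (17), and the formula $\Psi=\varphi^2T/\varphi_1^2$ give, respectively,
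$$\begin{gathered}\rho\tilde w'+(D+2-\rho\tilde w)\tilde w=c-\tilde y,\\ \rho\tilde V'+(D+2-2\rho\tilde w)\tilde V=-4\tilde y,\\ S=2\tilde w\Psi-\tilde V.\end{gathered}\tag{23}$$
Differentiate $\tilde y=y-y'/w$ and substitute $y''=V+2w'y$. Using (19) and then (23), we get
$$\frac{2\tilde y'}w=-4\tilde y-2\tilde V-2\tilde w(m\Psi-\rho\tilde V)=E-mS.\tag{24}$$
Differentiating the last equation of (23) now gives
$$B:=\rho S'+(D-2\rho\tilde w)S=2\tilde P\Psi+mS-E=2\tilde P\Psi-\frac{2\tilde y'}w.\tag{25}$$

The derivatives of the first two equations of (23) read
$$\tilde P'=2\tilde w\tilde P-(m+2)\tilde w'-\tilde y',\qquad E'=2\tilde wE+2\tilde P\tilde V-(m+2)\tilde V'-4\tilde y' .$$
Insert these in the derivative of $B=2\tilde P\Psi+mS-E$. Using $2\tilde w'\Psi-\tilde V'=S'-2\tilde wS$ and then (24), we find
$$\begin{aligned}B'&=4\tilde PS+mS'-(m+2)(S'-2\tilde wS)-2\tilde wE+(4-2\Psi)\tilde y'\\&=4\tilde PS-2(S'-2\tilde wS)-\frac{2\tilde y'X}{w^2}.\end{aligned}$$

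The function $\rho^{D/2}\varphi_1^2S$ vanishes at both endpoints and has derivative $\rho^{D/2-1}\varphi_1^2B$. At a negative minimum we would have $S<0$, $B=0$ and $B'\ge0$. But by (25), $B=0$ gives $\tilde P>0$ and $S'-2\tilde wS=-DS/\rho$. Then
$$B'=\Big(4\tilde P+\frac{2D}\rho\Big)S-\frac{2\tilde y'X}{w^2}<0 .$$
Hence $\Psi'\ge0$. With (18), this proves $\Psi\le\frac23$. It also gives $\Lambda=2\Psi+\rho w\Psi'/P\ge2\Psi$ and $T'=(w^2\Psi)'>0$.

### B.6 The inequality $P'\ge0$

Differentiating the second form of (20) and using (6) gives $L_0P=2(P-y)P-mX$. One more derivative gives
$$L_1P'=2(w+3P-y)P'-2y'P-mX' .$$
By (21), the ratio $g=P'/y'$ satisfies
$$y'L_1g+2\rho y''g'-4Py'g=-2y'P-mX' .$$
The function $P'=3w'+\rho w''$ is positive near both endpoints, so a negative minimum of $g$ would be interior. There the left side is positive. But $P'<0$ forces $w''<0$, so $X'=T'-2w''>0$ and the right side is negative. Hence $P'\ge0$.

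### B.7 The inequality $\Lambda\le2$

Put $U=wP(2-\Lambda)=2wP-(\rho T)'$. By (20) and (22),
$$\rho U'+(m-1-2\rho w)U=2w^2F,\qquad F=(m-1)(1-\Psi)-\rho P\Psi+\Big(\frac Pw-1\Big)^2 .$$
Write $P/w=(\rho P)/(\rho w)$ and differentiate. By B.3–B.6,
$$F'=-(m-1+\rho P)\Psi'-\frac{(\rho P)'X}{w^2}-\frac{2Pw'(\rho w)'}{w^3}\le0 .$$

The derivative of $\rho^{(m-1)/2}\varphi^2U$ has the sign of $F$, so it can change sign only from positive to negative. This function is nonnegative at zero, since $U=2w^2(1-\Psi)>0$ there. It tends to zero at $z=\frac12$, since $\varphi^2=O(t^6)$ and $U=O(t^{-3})$. It is therefore nonnegative throughout. Thus $\Lambda\le2$, and Lemma 4 is proved. ∎
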